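\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ns}{N_{\mathrm{step}}}
\newcommand{\Nk}{N_{\mathrm{key}}}

\begin{document}

\title{SparseFlow: Optimal Step Counts for Linear Transformers via Flow Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far adaptive solvers can shorten the flow of a delta-rule linear transformer, a question raised in \cite{CS}. Take any sequence of tokens in dimension $d$, of any rank, whose gates lie in $[0,1]$ and sum to $\tau$. We show that its flow is reproduced to accuracy $\eps$ by $(1-\eps/11)\tau+O(d/\eps^2)$ of the same tokens with new gates. For $\tau\ge d$ and $d^{-1/2}\le\eps\le1/200$, we construct a rank-one sequence that needs $(1-16\eps)\tau+\Omega(d/\eps^2)$. The upper bound extends the Batson--Spielman--Srivastava theorem from sums of matrices to ordered products, with no logarithmic loss. We then let the solver synthesize new keys. The number of steps needed for the propagator becomes $d/\eps$ up to logarithmic factors, whatever the value of $\tau$. Rank-one steps attain this count, and steps of full rank cannot beat it.
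\end{abstract}

\section{Introduction}

\subsection{The delta rule as a discretized flow}

Linear transformers \cite{Kath} keep their context in a matrix $S\in\R^{d\times d}$, which DeltaNet \cite{Schlag,Yang} updates by one regression step per token. Given keys and values $K_i,V_i\in\R^{d\times R}$ with $\|K_i\|\le1$, and \emph{gates} $\beta_i\in[0,1]$, the rank-$R$ recurrence is
\begin{equation}\label{eq:delta}
S_i=S_{i-1}+\beta_i\,(V_i-S_{i-1}K_i)K_i^\top,\qquad i=1,\dots,L.
\end{equation}
Mu\c{c}a Cirone and Salvi \cite{CS} read this as an Euler scheme for a controlled differential equation (CDE). It is the case $\mathbf A=\beta K$, $\tilde{\mathbf A}=-\beta V$, $\mathbf B=-K$ of their low-rank rule, and their algorithms compute the \emph{flow}
\[
S_L=S_0\,\bP(\beta)+\bH(\beta),\qquad
\bP(\beta)=\prod_{i=1}^L(I-\beta_iK_iK_i^\top).
\]
We call $\bP$ the \emph{propagator}. In this picture the gates are step sizes, and the \emph{horizon} $\sum_i\beta_i$ is the integration time.

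\subsection{Accuracy vs step count tradeoffs}

The work, depth and memory bounds of \cite{CS} all grow with $L$. Its authors suggest reducing the number of steps through adaptive step sizes or higher-order solvers, and leave open what this costs in accuracy.

Later work has pursued both ideas. Each rank-one step can be integrated exactly \cite{EFLA}, which for unit keys gives \eqref{eq:delta} again, with gates $1-e^{-\beta_i}$. The log-ODE method has been combined with parallel scans \cite{SLiCE}, and \cite{FPL} balances signature depth against the number of intervals for linear CDEs. SparseGDN \cite{SGDN} speeds up a gated DeltaNet by skipping state updates. To our knowledge, the least number of steps that a delta-rule flow needs has not been determined.

\subsection{Sparse sums and short products}

For sums the corresponding question is settled. Batson, Spielman and Srivastava \cite{BSS} proved that a sum of rank-one positive semidefinite matrices is $\eps$-approximated by $O(d/\eps^2)$ reweighted terms, and that the complete graph needs this many. See \cite{CHS} for higher ranks and \cite{ALO,RR,LWZ,Vaughn} for other proofs and algorithms.

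A product is harder to sparsify, because the effect of deleting a factor depends on all the other weights. Random sampling can handle this dependence \cite{CHKT,HNTW}, but its operator-norm bounds carry a factor $\log d$. The approximations of \cite{APPSV} are preserved under products, but they sparsify each factor separately.

There is also a literature on factorizations with freely chosen factors. A real matrix of positive determinant is a product of five positive definite matrices (Ballantine's theorem, see \cite{AG}). A contraction is a product of $O(d)$ rank-one steps if gates up to $2$ are allowed \cite{Grazzi}. Neither result keeps the gates in $[0,1]$. The closest work is Oikhberg's \cite{Oik}, which estimates how many orthogonal projections are needed to factor a singular strict contraction. A well-conditioned propagator cannot be approximated using any nontrivial projection.

\subsection{Contributions}

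We study the two freedoms available to a solver whose steps remain delta-rule steps. Table~\ref{tab} summarizes the results.

\begin{itemize}
\item \textbf{Adaptive step sizes} (Theorem~\ref{th:step}). We find the worst-case number of steps when tokens may be dropped and gates changed. The upper bound comes from a sparsification theorem for multi-affine matrix functions (Theorem~\ref{th:round}). The lower bound shows that a flow can need almost one step per unit of horizon, already in dimension three.
\item \textbf{New keys} (Theorem~\ref{th:key}). We show that every propagator is within $\eps$ of a product of $\tilde O(d/\eps)$ rank-one steps. The main tool is a streaming algorithm with a dimension-free guarantee (Theorem~\ref{th:stream}). A lower bound of order $d/\eps$ holds for steps of every rank.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
& \textbf{New gates} & \textbf{New gates and keys}\\
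\midrule
Sufficient & $(1-\frac{\eps}{11})\tau+O(\frac d{\eps^2})$
& $O\big(\frac d\eps\min\{\frac1\eps,\log\frac1\eps\log\frac d\eps\}\big)$\\[4pt]
Necessary & $(1-16\eps)\tau+\frac{d}{600\eps^2}$ & $\frac{d-1}{5\eps}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of steps for accuracy $\eps$ and horizon $\tau$, in the ranges of Theorems~\ref{th:step} and~\ref{th:key}. In the second column the horizon is unrestricted. No entry depends on $L$ or $R$.}
\label{tab}
\end{table}

Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, $\preceq$ is the Loewner order, and $C$ denotes absolute constants.

\section{Energy estimates for delta-rule flows}

Run \eqref{eq:delta} with arbitrary gates $\gamma\in[0,1]^L$. Let $\bP_{i,j}$ be the product of the factors numbered $i+1,\dots,j$, and let $\bH_i$ be the state $S_i$ obtained from $S_0=0$. Put
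\[
W_i=\bP_{0,i-1}K_i,\qquad U_i=V_i-\bH_{i-1}K_i,\qquad Z_i=\bP_{i,L}^\top K_i,
\]
and $\Sigma(\gamma)=\sum_i\gamma_iV_iV_i^\top$. Up to factors $\pm\gamma_i$, the matrices $W_i$ and $U_i$ are the $\mathbf W$ and $\mathbf U$ computed in \cite{CS}. They also measure the sensitivity of the flow to each gate.

\begin{proposition}[Energy]\label{pr:energy}
The maps $\bP$ and $\bH$ are affine in each gate separately, with $\partial_i\bP=-W_iZ_i^\top$ and $\partial_i\bH=U_iZ_i^\top$. At every $\gamma\in[0,1]^L$ we have $\bH\bH^\top\preceq\Sigma$ and
\[
\sum_i\gamma_iW_iW_i^\top\preceq I,\qquad
\sum_i\gamma_iZ_iZ_i^\top\preceq I,\qquad
\sum_i\gamma_iU_iU_i^\top\preceq4\Sigma .
\]
\end{proposition}

Inequalities of this kind are classical in adaptive filtering \cite{HSK}. Appendix~\ref{ap:energy} gives the short proof. What matters here is that they hold for all gates, with constants independent of the horizon.

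\section{Sparse Flows}

\subsection{Adaptive Step Sizes}

Scale the values so that $\Sigma(\beta)\preceq I$. Both $\bP(\beta)$ and $\bH(\beta)$ then have norm at most one. We call new gates $\gamma\in[0,1]^L$ \emph{$\eps$-accurate} if
\[
\|\bP(\gamma)-\bP(\beta)\|\le\eps
\qquad\text{and}\qquad
\|\bH(\gamma)-\bH(\beta)\|\le\eps .
\]
Tokens with $\gamma_i=0$ are skipped, so the number of steps is the number of nonzero gates. The choice of $\gamma$ may depend on the whole sequence.

Let $\Ns(d,\tau,\eps)$ be the least $n$ such that every sequence of horizon at most $\tau$, of any length and rank, has $\eps$-accurate gates with at most $n$ nonzero entries.

\begin{theorem}\label{th:step}
For all $d\ge1$, $\tau>0$ and $0<\eps\le1$,
\[
\Ns(d,\tau,\eps)\le\Big(1-\frac{\eps}{11}\Big)\tau+\frac{Cd}{\eps^2}.
\]
If $\tau\ge d$ and $d^{-1/2}\le\eps\le1/200$, then
\[
\Ns(d,\tau,\eps)\ge(1-16\eps)\,\tau+\frac{d}{600\,\eps^2},
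\]
and this is witnessed by a sequence with $R=1$, unit keys and zero values.
\end{theorem}

Thus the costs of horizon and accuracy add. Applying a sparsifier for sums on each of many short chunks would multiply them.

\begin{remark}
Consider the CDE $dS_t=(V_t-S_tK_t)K_t^\top dt$ on $[0,\tau]$, with continuous coefficients, $\|K_t\|\le1$ and $\int V_tV_t^\top dt\prec I$. Applying Theorem~\ref{th:step} to a very fine Euler scheme gives an $\eps$-accurate Euler scheme with $\tau+O(d/\eps^2)$ nodes, however irregular the coefficients are. As in a quadrature rule, its step sizes need not be the gaps between its nodes.
\end{remark}

The upper bound rests on the following general result, which rounds all but a few gates to $0$ or $1$.

\begin{theorem}[Multi-affine sparsification]\label{th:round}
Let $F:[0,1]^L\to\R^{p\times p}$ be affine in each variable separately. Let $\beta\in[0,1]^L$, $\kappa\ge1$ and $0<\eps\le1$. Suppose that at every $\gamma$ with $\|F(\gamma)-F(\beta)\|\le1$ there are matrices $X_i,Y_i$, depending on $\gamma$, such that
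\begin{equation}\label{eq:hyp}
\gamma_i\,\partial_iF(\gamma)=X_iY_i^\top,\qquad
\sum_iX_iX_i^\top\preceq\kappa I,\qquad
\sum_iY_iY_i^\top\preceq\kappa I .
\end{equation}
Then some $\gamma\in[0,1]^L$ satisfies $\|F(\gamma)-F(\beta)\|\le\eps$ and has at most $4608\,\kappa^2p/\eps^2$ coordinates outside $\{0,1\}$.
\end{theorem}

If $A_i\succeq0$ and $\sum_iA_i=I$, the choice $F(\gamma)=(L\sum_i\gamma_iA_i)\oplus\sum_i\gamma_i$ with $\beta_i=1/L$ recovers \cite{BSS,CHS} up to the constant.

The proof uses the barrier of \cite{BSS} in the regularized form of \cite{ALO}. The halving scheme and the second-order estimate for the barrier follow \cite{RR,LWZ}. The walks in those papers move many weights at once, which for a product creates cross terms between different times. We instead change \emph{one gate at a time, by a finite amount}, and add the number of unrounded gates to the barrier. Along such a move $F$ is exactly affine, so there are no cross terms. Afterwards all the derivatives have changed, but \eqref{eq:hyp} holds again.

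The two terms of the lower bound come from two separate examples.

\begin{proposition}[Cost of the horizon]\label{pr:horizon}
For each $L\ge1$ there are $L$ unit keys in $\R^3$, with all gates $\beta_i=1$, such that $\|\bP(\gamma)-\bP(\beta)\|\le\eps$ implies $\sum_i\gamma_i\ge(1-16\eps)L$.
\end{proposition}

These keys lie on a circle of latitude near the equator, so each can move the state only slightly along the polar axis. We arrange that all these movements add up.

\begin{proposition}[Cost of accuracy]\label{pr:graph}
For $m\ge100$ and $0<\eps\le1/200$ there is a sequence of unit keys in $\R^m$, of horizon $(m-1)\log2$, such that every $\gamma$ with $\|\bP(\gamma)-\bP(\beta)\|\le\eps$ has at least $\min\{m^2/8,\ m/(512\eps^2)\}$ nonzero entries.
\end{proposition}

As in \cite{BSS}, the example is the complete graph. For a product one must also rule out that interactions between tokens make up for the missing edges. We do so by counting the jumps of a random walk.

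The results of this subsection are proved in Appendix~\ref{ap:step}.

\subsection{A streaming algorithm with new keys}

A higher-order solver may combine nearby tokens into steps that do not occur in the input. To cover every such combination, call any symmetric matrix $T$ with $0\preceq T\preceq I$ a \emph{delta step}, and call $\operatorname{rank}(I-T)$ its rank. These are exactly the factors $I-\beta KK^\top$ of \eqref{eq:delta}. They include the exponentials $e^{-G}$ with $G\succeq0$.

Let $\Nk(d,R,\eps)$ be the least $n$ such that every finite product of delta steps in $\R^d$ is within $\eps$, in operator norm, of a product of at most $n$ delta steps of rank at most $R$.

\begin{theorem}\label{th:key}
For all $d\ge2$, $R\ge1$ and $0<\eps\le1/8$,
\[
\frac{d-1}{5\eps}\ \le\ \Nk(d,R,\eps)\ \le\
\frac{Cd}{\eps}\,\min\Big\{\frac1\eps,\ \log\frac1\eps\,\log\frac d\eps\Big\}.
\]
The lower bound is witnessed by a product of $L=O(d/\eps)$ rank-one steps that is not within $\eps$ of any product of fewer than $L/27$ delta steps, of any rank.
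\end{theorem}

It is suggested in \cite{CS} that the log-ODE method might replace every $k$ steps by one. For $k>27$ and the example above, no solver can do this to accuracy $\eps$ using delta steps. It would have to use other factors, such as the non-symmetric ones that commutator terms produce. Some restriction on the factors is of course necessary, since one dense factor reproduces any propagator.

\begin{remark}
If values may be synthesized too, with no bound on their size, then $\bH$ can be matched exactly. Give the steps of Theorem~\ref{th:key} zero values, and append $d$ tokens with keys $e_j$, gates $\eps$ and values $\bH e_j/\eps$. This changes the propagator by at most $\eps$.
\end{remark}

Nearly singular propagators are handled by slowly turning projections. This is the classical Zeno construction \cite{AV,Oik}, and we claim no novelty for it. The remaining propagators are handled by the following algorithm.

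Let $G_t\succeq0$ be piecewise constant on a bounded interval, and let $\dot P_t=-P_tG_t$ with $P_0=I$. Keep a buffer $E$, initially zero, with $\dot E=G_t$. Whenever $E$ has a unit eigenvector $k$ with eigenvalue $h$, subtract $hkk^\top$ from $E$ and emit the step $I-(1-e^{-h})kk^\top$. Let $Q_t$ be the ordered product of the steps emitted up to time $t$.

\begin{theorem}\label{th:stream}
Let $0<h\le1$ and $\mu=\int\tr G_t\,dt$. The algorithm emits at most $\mu/h$ steps, and
\[
\sup_t\|P_t-Q_t\|\le8h\,\lceil\log_2(2+\mu)\rceil .
\]
\end{theorem}

The same emission rule is used to track sums in matrix sketching \cite{GPL}. It clearly approximates the driver $\int G$ to within $h$. However, uniformly close drivers can have distant flows, which is the starting point of rough path theory. The direct estimate loses a factor $\sqrt\mu$. We reduce this to $\log\mu$ by controlling every resolvent of the buffer and then applying Bernstein's inequality. The proofs are in Appendix~\ref{ap:key}.

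\section{Numerics}

Both upper bounds are constructive and deterministic; see Appendix~\ref{ap:code}. The procedure behind Theorem~\ref{th:step} makes at most $42L$ moves. Each needs a forward and a backward pass over the sequence, an eigendecomposition of order $O(d)$ and a scalar minimization. The streaming algorithm makes one pass with $O(d^2)$ memory, but it must monitor the top eigenvalue of its buffer.

Our theorems therefore count the steps of the resulting scheme. They do not say that finding it is cheaper than evaluating the flow once. We have not optimized constants or run experiments. The lower bounds hold however much time is spent choosing the scheme.

\section{Conclusions and Future Directions}

For delta-rule flows we have (1) determined the worst-case gain from adaptive step sizes, (2) extended linear-size spectral sparsification to ordered products, and (3) determined up to logarithms the further gain from new keys. Three questions remain open.

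\begin{itemize}
\item \textbf{The logarithms.} Theorem~\ref{th:key} is sharp in $d$ for fixed $\eps$. We do not know whether $\Nk=O(d/\eps)$ in general.
\item \textbf{Intermediate states.} Theorem~\ref{th:step} controls the flow across one chunk. The optimal number of reweighted tokens that controls all intermediate states is not settled here.
\item \textbf{Negative eigenvalues.} Our lower bounds use gates in $[0,1]$. With gates in $[0,2]$ and new keys, $O(d)$ steps suffice \cite{Grazzi}. What can reweighting alone achieve in that range?
\end{itemize}

\appendix

\section{Theoretical Proofs}

\subsection{Energy estimates}\label{ap:energy}

\begin{proof}[Proof of Proposition~\ref{pr:energy}]
The gate $\gamma_i$ enters only step $i$, and it does so affinely. Later steps multiply any change in $S_i$ on the right by $\bP_{i,L}$. This gives the first claim and the derivatives.

Write $A=S_{i-1}K_i$ and $B=V_i-A$. Since $\gamma_iK_i^\top K_i\preceq I$,
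\begin{align*}
S_iS_i^\top-S_{i-1}S_{i-1}^\top
&=\gamma_i(AB^\top+BA^\top)+\gamma_i^2BK_i^\top K_iB^\top\\
&\preceq\gamma_i(AB^\top+BA^\top+BB^\top)
=\gamma_i(V_iV_i^\top-AA^\top).
\end{align*}
Summing over $i$ gives
\[
S_LS_L^\top+\sum_i\gamma_i(S_{i-1}K_i)(S_{i-1}K_i)^\top\preceq S_0S_0^\top+\Sigma .
\]
With $S_0=I$ and zero values this is the bound on $W$. The same bound for the reversed sequence is the bound on $Z$. With $S_0=0$ it gives $\bH\bH^\top\preceq\Sigma$. It also gives the bound on $U$, because $BB^\top\preceq2V_iV_i^\top+2AA^\top$.
\end{proof}

\subsection{Adaptive Step Sizes}\label{ap:step}

\subsubsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{th:round}]
Call a coordinate \emph{fractional} if it lies in $(0,1)$, and let $\mathrm{fr}(\gamma)$ count these coordinates. Put $D=2p$ and $M_*=48^2\kappa^2D/\eps^2$. We start at $\beta$ and proceed in phases. A phase starts at a point $\gamma^0$ with $M=\mathrm{fr}(\gamma^0)>M_*$, and ends as soon as $\mathrm{fr}(\gamma)\le M/2$. We check at the end that \eqref{eq:hyp} holds at every point visited.

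\emph{The potential.} For $E\in\R^{p\times p}$, the matrix $\widehat E=\left(\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right)$ has largest eigenvalue $\|E\|$. Set $\eta=\kappa^2/M$ and $\sigma=\kappa\sqrt D/M^{3/2}$, and define
\begin{align*}
\Phi(E)&=\min_{u>\|E\|}\big\{u+\eta\tr(uI-\widehat E)^{-1}\big\},\\
\Psi(\gamma)&=\Phi\big(F(\gamma)-F(\gamma^0)\big)+12\sigma\,\mathrm{fr}(\gamma).
\end{align*}
Since $\Phi(E)\ge\|E\|$ and $\Phi(0)=2\sqrt{\eta D}=2\sigma M$, we have
\begin{equation}\label{eq:psi}
\Psi(\gamma)\ge\|F(\gamma)-F(\gamma^0)\|,\qquad
\Psi(\gamma^0)=14\sigma M=14\kappa\sqrt{D/M}.
\end{equation}
We show that if $\mathrm{fr}(\gamma)>M/2$, then changing one coordinate lowers $\Psi$ by at least $2\sigma/3$.

\emph{Choosing the coordinate.} Let $E=F(\gamma)-F(\gamma^0)$, let $u$ attain the minimum in $\Phi(E)$, and put $\Lambda=(uI-\widehat E)^{-1}$. Stationarity in $u$ gives $\eta\tr\Lambda^2=1$. By Cauchy--Schwarz, $\tr\Lambda\le\sqrt{DM}/\kappa$. Define
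\[
B_i=X_i\oplus Y_i,\qquad a_i=\eta\|\Lambda B_i\|_F^2,\qquad b_i=\|\Lambda^{1/2}B_i\|_F^2 .
\]
By \eqref{eq:hyp}, $\sum_iB_iB_i^\top\preceq\kappa I$, so $\sum_ia_i\le\kappa$ and $\sum_ib_i\le\sqrt{DM}$. Hence some fractional coordinate $i$ satisfies $a_i/\kappa+b_i/\sqrt{DM}\le4/M$. For this $i$, the bound $M\ge64D$ and the AM--GM inequality give
\[
b_i\le\tfrac12,\qquad a_ib_i\le4\sigma .
\]

\emph{Moving it.} Let $s=\min\{\gamma_i,1-\gamma_i\}$, and consider the two points $\gamma\pm se_i$ of the cube. At least one of them has one fewer fractional coordinate, and neither has more. Because $F$ is affine in $\gamma_i$, the matrix $\widehat E$ changes by exactly $\pm\Delta$, where
\[
\Delta=B_i\Theta B_i^\top,\qquad
\Theta=\frac{s}{\gamma_i}\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\|\Theta\|\le1 .
\]
The matrix $\Xi=\Lambda^{1/2}\Delta\Lambda^{1/2}$ has norm at most $b_i\le\frac12$. Therefore
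\[
uI-\widehat E\mp\Delta=\Lambda^{-1/2}(I\mp\Xi)\Lambda^{-1/2}\succ0,
\]
and the same $u$ is admissible at both points. Moreover,
\[
\tfrac12\big[(I-\Xi)^{-1}+(I+\Xi)^{-1}\big]=(I-\Xi^2)^{-1}\preceq I+\tfrac43\Xi^2 .
\]
Averaged over the two points, $\Phi$ thus increases by at most
\[
\tfrac43\eta\tr(\Lambda\Xi^2)
=\tfrac43\eta\,\|\Lambda B_i\Theta B_i^\top\Lambda^{1/2}\|_F^2
\le\tfrac43a_ib_i\le\tfrac{16}3\sigma .
\]
The counting term decreases on average by at least $6\sigma$. So one of the two points lowers $\Psi$ by at least $2\sigma/3$, and we move there.

\emph{Summing over phases.} By \eqref{eq:psi}, a phase ends after at most $21M$ moves, and throughout it $\|F(\gamma)-F(\gamma^0)\|\le14\kappa\sqrt{D/M}$. The values of $M$ at least halve from phase to phase, and all exceed $M_*$. By induction on the moves, every point visited satisfies
\[
\|F(\gamma)-F(\beta)\|\le\frac{14\kappa\sqrt{D/M_*}}{1-2^{-1/2}}\le\eps\le1,
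\]
so \eqref{eq:hyp} is available for the next move. We stop after the first phase that ends with $\mathrm{fr}(\gamma)\le M_*=4608\,\kappa^2p/\eps^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:step}]
Consider the multi-affine map
\[
F(\gamma)=\bP(\gamma)\oplus\bH(\gamma)\oplus\Sigma(\gamma)\oplus\frac1\tau\sum_i\gamma_i,
\]
of size $p=3d+1$. By Proposition~\ref{pr:energy}, $\gamma_i\partial_iF=X_iY_i^\top$ with
\begin{align*}
X_i&=\sqrt{\gamma_i}\,\big((-W_i)\oplus U_i\oplus V_i\oplus\tau^{-1/2}\big),\\
Y_i&=\sqrt{\gamma_i}\,\big(Z_i\oplus Z_i\oplus V_i\oplus\tau^{-1/2}\big).
\end{align*}
Suppose that $\Sigma(\gamma)\preceq cI$ and $\sum_i\gamma_i\le c\tau$ for some $c\ge1$. The same proposition then gives $\sum_iX_iX_i^\top\preceq4cI$ and $\sum_iY_iY_i^\top\preceq cI$.

We first shrink all gates. At $\gamma=\theta\beta$ with $0<\theta\le1$ we may take $c=1$, so
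\[
\Big\|\theta\frac{d}{d\theta}F(\theta\beta)\Big\|=\Big\|\sum_iX_iY_i^\top\Big\|\le2 .
\]
Fix $\theta=e^{-\eps/4}$. Integrating gives $\|F(\theta\beta)-F(\beta)\|\le\eps/2$.

We then round. If $\|F(\gamma)-F(\theta\beta)\|\le1$, the last two blocks of $F$ show that we may take $c=2$. Theorem~\ref{th:round} therefore applies at $\theta\beta$, with $\kappa=8$ and accuracy $\eps/8$. The resulting $\gamma$ is $\eps$-accurate and has at most $Cd/\eps^2$ fractional gates. The number of its gates equal to one is at most
\[
\sum_i\gamma_i\le\Big(e^{-\eps/4}+\frac\eps8\Big)\tau
\le\Big(1-\frac\eps8+\frac{\eps^2}{32}\Big)\tau
\le\Big(1-\frac\eps{11}\Big)\tau .\qedhere
\]
\end{proof}

\subsubsection{Lower bound}

\begin{proof}[Proof of Proposition~\ref{pr:horizon}]
Let $\delta=1/(2\sqrt L)$, and fix orthonormal vectors $x_0,e\in\R^3$. For $i=1,\dots,L$, choose a unit vector $k_i$ with
\begin{equation}\label{eq:keys}
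\ip{k_i}{e}=\ip{k_i}{x_{i-1}}=\delta,
\end{equation}
and set $x_i=(I-k_ik_i^\top)x_{i-1}$. Then $|x_i|^2=1-i\delta^2$ and $\ip{x_i}{e}=-i\delta^2$.

Such a key exists at each stage. Since $(i-1)\delta^2\le1/4$, the Gram matrix of $x_{i-1}$ and $e$ is at least $\frac12I$. The solution of \eqref{eq:keys} in their span therefore has squared norm at most $4\delta^2\le1$. Adding a vector orthogonal to both makes its norm one.

We may assume $\eps\le1/16$. Run the same keys from $x_0$ with gates $\gamma$, obtaining vectors $x_i'$, and put $t_i=\ip{k_i}{x'_{i-1}}$. We have $|x_L'-x_L|\le\eps$, and both vectors have norm at most one. Hence
\begin{align*}
\delta\sum_i\gamma_it_i&=-\ip{x_L'}{e}\ge\tfrac14-\eps,\\
\sum_i\gamma_it_i^2&\le\sum_i\gamma_i(2-\gamma_i)t_i^2=1-|x_L'|^2\le\tfrac14+2\eps .
\end{align*}
By Cauchy--Schwarz,
\[
\sum_i\gamma_i\ge\frac{(1/4-\eps)^2}{\delta^2(1/4+2\eps)}
=\frac{(1-4\eps)^2}{1+8\eps}\,L\ge(1-16\eps)L .\qedhere
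\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:graph}]
The keys $k_{ab}=(e_a-e_b)/\sqrt2$, for $a<b$, satisfy $\sum k_{ab}k_{ab}^\top=\frac12(mI-\mathbf1\mathbf1^\top)$. Sweep through them $r$ times in a fixed order, with all gates equal to $2\log2/(mr)$. The horizon is $(m-1)\log2$. As $r\to\infty$, the Lie product formula shows that the propagator tends to
\[
P_*=\tfrac12I+\tfrac1{2m}\mathbf1\mathbf1^\top .
\]
Fix $r$ so that the propagator is within $\eps$ of $P_*$. Let $\gamma$ be as in the statement, with $n$ nonzero entries. Then $Q=\bP(\gamma)$ satisfies $\|Q-P_*\|\le2\eps\le0.01$.

The factor $I-\gamma_ik_{ab}k_{ab}^\top$ is doubly stochastic. It sends a walker at $a$ or $b$ to the other vertex with probability $\gamma_i/2$. Start a walker at a uniformly random vertex, apply the factors in order, and let $J$ be the number of its jumps. Its position stays uniform, so $\mathbb EJ=\frac1m\sum_i\gamma_i$.

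All singular values of $Q$ are at least $0.49$, and $\det Q=\prod_i(1-\gamma_i)\le e^{-\sum_i\gamma_i}$. Hence $\mathbb EJ\le\log(1/0.49)\le0.72$. Also,
\[
\Pr[J=0]\le\tfrac1m\tr Q\le\tfrac12+\tfrac1{2m}+0.01\le0.515 .
\]
It follows that $\Pr[J=1]\ge2\Pr[J\ge1]-\mathbb EJ\ge1/4$.

Let $\mathcal S$ be the set of ordered pairs $(a,b)$ whose key occurs with a nonzero gate, so that $|\mathcal S|\le2n$. When $J=1$, the initial and final positions form a pair in $\mathcal S$. Therefore
\[
\frac m4\le\sum_{(a,b)\in\mathcal S}Q_{ab}
\le\frac{|\mathcal S|}{2m}+\sqrt{|\mathcal S|}\,\|Q-P_*\|_F
\le\frac nm+2\eps\sqrt{2nm}.
\]
One of the last two terms is at least $m/8$, which gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:step}]
The hypotheses give $d\ge\eps^{-2}\ge40000$. Let $m=d-3$, so that $m^2/8\ge m/(512\eps^2)$. Place the sequence of Proposition~\ref{pr:graph} in the first $m$ coordinates. In the other three, place that of Proposition~\ref{pr:horizon}, with length $\lfloor\tau-(m-1)\log2\rfloor\ge\tau-d+1$.

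The total horizon is at most $\tau$. The propagator is block diagonal for every choice of gates, so both propositions apply. The number of nonzero gates is at least
\[
(1-16\eps)(\tau-d)+\frac{d-3}{512\eps^2}\ge(1-16\eps)\tau+\frac d{600\eps^2}.\qedhere
\]
\end{proof}

\subsection{New keys}\label{ap:key}

\subsubsection{The streaming algorithm}

We use Bernstein's inequality: a real polynomial $f$ of degree at most $g$ satisfies $|f'(0)|\le g\max_{[-1,1]}|f|$. Pairing with unit vectors extends it to polynomials with coefficients in a real Hilbert space.

\begin{proof}[Proof of Theorem~\ref{th:stream}]
The buffer is positive semidefinite, and each emission lowers its trace by $h$. So there are at most $\mu/h$ emissions. The algorithm is causal, so it suffices to bound the error at the final time.

\emph{A continuous description.} Replace each emission of a key $k$ by a pause of length $h$, during which $G=0$ and $G'=kk^\top$. Outside the pauses let $G'=0$. On the resulting interval $[0,t_*]$,
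\[
\dot P=-PG,\qquad\dot Q=-QG',\qquad\dot E=G-G' .
\]
At time $s$ into a pause we have $Ek=(h-s)k$. Thus $0\preceq E\preceq hI$, and $E$ commutes with $G'$ at all times.

Fix unit vectors $x_0$ and $y_{t_*}$. Solve $\dot x=-Gx$ forwards and $\dot y=G'y$ backwards. Then $|x|,|y|\le1$ and
\[
x_0^\top(P_{t_*}-Q_{t_*})y_{t_*}=\ip{x_{t_*}}{y_{t_*}}-\ip{x_0}{y_0}.
\]
For a vector path $f$, write $\|f\|_G^2=\int\ip f{Gf}\,dt$, and likewise for $G'$. Differentiating $|x|^2$ and $|y|^2$ shows that $\|x\|_G^2\le\frac12$ and $\|y\|_{G'}^2\le\frac12$.

\emph{Integration by parts.} Choose $c\in[0,h]$ with $\int_0^h(h-s-c)e^s\,ds=0$. Put $E_c=E-cI$, so that $\|E_c\|\le h$. We compute
\[
\frac d{dt}\ip x{(I+E_c)y}=-\ip{Gx}{E_cy}+\ip x{E_cG'y}.
\]
During a pause, $x$ is constant and $\ip ky$ is a constant multiple of $e^s$. The last term is then a constant multiple of $(h-s-c)e^s$, and its integral over the pause vanishes. By Cauchy--Schwarz,
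\begin{equation}\label{eq:err}
|x_0^\top(P_{t_*}-Q_{t_*})y_{t_*}|\le2h+\tfrac1{\sqrt2}\big(\|Ey\|_G+h\|y\|_G\big).
\end{equation}

\emph{Resolvents of the buffer.} For real $z$ with $|z|\le\frac12$, let $\Lambda_z=(I-zE/h)^{-1}$. Then $0\prec\Lambda_z\preceq2I$ and $\frac d{dt}(E\Lambda_z)=\Lambda_z\dot E\Lambda_z$. Hence
\[
\frac d{dt}\ip y{E\Lambda_zy}
=2\ip{G'y}{E\Lambda_zy}+\ip{\Lambda_zy}{G\Lambda_zy}-\ip{\Lambda_zy}{G'\Lambda_zy}.
\]
Since $G'$ commutes with $E$, the first term is nonnegative and $\Lambda_zG'\Lambda_z\preceq4G'$. Integrating from $E_0=0$ gives
\begin{equation}\label{eq:res}
\|\Lambda_zy\|_G^2\le2h+4\|y\|_{G'}^2\le4 .
\end{equation}
The case $z=0$ gives $\|y\|_G\le2$.

\emph{Extracting the linear term.} Expand $\Lambda_zy=\sum_{j\ge0}z^j(E/h)^jy$. Each coefficient has $\|\cdot\|_G$-seminorm at most $\sqrt\mu$. Let $g=\lceil\log_2(2+\mu)\rceil$. For $|z|\le\frac12$, the terms of degree above $g$ contribute at most $2^{-g}\sqrt\mu\le1$. By \eqref{eq:res}, the Taylor polynomial of degree $g$ is therefore bounded by $3$ on $[-\frac12,\frac12]$. Bernstein's inequality gives $\|(E/h)y\|_G\le6g$.

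Substituting into \eqref{eq:err} bounds the error by $2h+(6g+2)h/\sqrt2\le8gh$.
\end{proof}

\subsubsection{Turning projections}

For a unit vector $z$ let $\Pi_z=I-zz^\top$, which is a rank-one delta step. Given a unit vector $u\perp z$, an angle $\theta\in[0,\pi]$ and an integer $q\ge3$, put
\[
z_j=\cos(j\theta/q)\,z+\sin(j\theta/q)\,u,\qquad
u_j=-\sin(j\theta/q)\,z+\cos(j\theta/q)\,u .
\]
On the plane spanned by $z$ and $u$, the matrix $\Pi_{z_j}$ equals $u_ju_j^\top$. Therefore
\begin{equation}\label{eq:turn}
\Pi_{z_0}\Pi_{z_1}\cdots\Pi_{z_q}=\Pi_z-uu^\top+\cos^q(\theta/q)\,uu_q^\top .
\end{equation}
Here $1-\cos^q(\theta/q)\le\theta^2/(2q)\le5/q$. So the product is within $5/q$ of $\Pi_zO_\theta$, where $O_\theta$ is the rotation of this plane with $z^\top O_\theta=z_q^\top$.

For $\theta=\pi$ the product is $\Pi_z-(1+\rho)uu^\top$, where $\rho=\cos^q(\pi/q)$. Concatenating these half turns for orthonormal vectors $u^1,\dots,u^r\in z^\perp$ gives
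\begin{equation}\label{eq:half}
\Pi_z-(1+\rho)\sum_{l=1}^ru^l(u^l)^\top,\qquad 0\le1-\rho\le5/q,
\end{equation}
as a product of $r(q+1)$ rank-one steps.

\subsubsection{Proof of Theorem~\ref{th:key}}

\begin{proof}[Upper bound]
Let $P$ be a product of delta steps. We approximate it by rank-one steps, distinguishing two cases.

\emph{Case 1: all singular values of $P$ exceed $\eps/2$.} Every factor is invertible, so it has the form $e^{-G_i}$ with $G_i\succeq0$. Moreover,
\[
\mu=\sum_i\tr G_i=-\log\det P\le d\log(2/\eps).
\]
Theorem~\ref{th:stream} with $h=\eps/(8\lceil\log_2(2+\mu)\rceil)$ gives an $\eps$-approximation with at most $C\frac d\eps\log\frac1\eps\log\frac d\eps$ steps.

Alternatively, diagonalize each factor to split it into commuting rank-one steps with unit keys. Their gates sum to at most $\mu$, because $\beta\le-\log(1-\beta)$. Theorem~\ref{th:step} then gives an $\eps$-approximation with at most $\mu+Cd/\eps^2=O(d/\eps^2)$ steps.

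\emph{Case 2: some singular value is at most $\eps/2$.} Then $P$ is within $\eps/2$ of a singular contraction. Write this contraction in polar form $TO$, where $0\preceq T\preceq I$, the matrix $O$ is orthogonal, and $Tz=0$ for a unit vector $z$. Choose a plane rotation $O_\theta$ with $z^\top O_\theta=z^\top O$.

The orthogonal matrix $OO_\theta^{-1}$ fixes $z$. By the real normal form, and because a plane rotation is a product of two reflections, it equals $O_1O_2$ for symmetric orthogonal matrices $O_1,O_2$ that fix $z$. Thus
\[
TO=T\,(\Pi_zO_1)(\Pi_zO_2)(\Pi_zO_\theta).
\]
The first factor is a product of $d$ rank-one steps. By \eqref{eq:turn} and \eqref{eq:half}, each of the other three is within $5/q$ of a product of at most $d(q+1)$ rank-one steps. All these matrices are contractions, so the errors add. Taking $q=\lceil30/\eps\rceil$ gives total error at most $\eps$ with $O(d/\eps)$ steps.
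\end{proof}

\begin{proof}[Lower bound]
Let $m=d-1$ and $q=\lceil5/\eps\rceil$. Applying \eqref{eq:half} to an orthonormal basis of $z^\perp$ writes $P=-\rho\Pi_z$ as a product of $L=m(q+1)\le5.25\,m/\eps$ rank-one steps. We have $\|P+\Pi_z\|\le\eps$.

Suppose that $\|T_1\cdots T_n-P\|\le\eps$ for delta steps $T_i$ of any rank. Let the rows of $Y_0\in\R^{m\times d}$ be an orthonormal basis of $z^\perp$, and set $Y_i=Y_{i-1}T_i$. Then $\|Y_n+Y_0\|\le2\eps\le\frac14$. In particular every $Y_i$ has rank $m$. Define
\[
\ell_i=\log\det(Y_{i-1}Y_{i-1}^\top)-\log\det(Y_iY_i^\top).
\]
The bound on $Y_n+Y_0$ gives
\begin{equation}\label{eq:total}
\sum_i\ell_i\le-2m\log(1-2\eps)\le5\eps m,\qquad
\|Y_n-Y_0\|_1\ge(2-2\eps)m .
\end{equation}

We now bound the displacement caused by one step. Write $Y_{i-1}=AX$, where $A$ is an invertible $m\times m$ contraction and $X$ has orthonormal rows. Put $G=I-T_i$, so that $G^2\preceq G\preceq I-T_i^2$. Then
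\[
\ell_i=-\log\det(XT_i^2X^\top)\ge\tr\big(X(I-T_i^2)X^\top\big)\ge\tr(XGX^\top)\ge\|XG\|_F^2 .
\]
The row space of $X$ has codimension one, so $I=X^\top X+\nu\nu^\top$ for a unit vector $\nu$. Whatever the rank of $G$, it follows that
\[
\|Y_i-Y_{i-1}\|_1\le\|XG\|_1\le\tr(XGX^\top)+|XG\nu|\le\ell_i+\sqrt{\ell_i}.
\]
Summing over $i$, and using \eqref{eq:total} and Cauchy--Schwarz, we obtain
\[
(2-2\eps)m\le5\eps m+\sqrt{5\eps mn}.
\]
Since $2-7\eps\ge1$, this gives $n\ge m/(5\eps)\ge L/27$.
\end{proof}

\section{Pseudocode}\label{ap:code}

The notation is that of the proofs of Theorems~\ref{th:round} and~\ref{th:stream}.

{\small
\begin{verbatim}
def round_gates(F, beta, kappa, eps):    # F has size p, and D = 2p
    gamma = copy(beta)
    while fr(gamma) > 48**2 * kappa**2 * D / eps**2:
        M, gamma0 = fr(gamma), copy(gamma)        # these fix Psi
        while fr(gamma) > M / 2:
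            a, b = scores(F, gamma, gamma0, M)
            i = argmin over fractional i of a[i]/kappa + b[i]/sqrt(D*M)
            s = min(gamma[i], 1 - gamma[i])
            gamma = argmin of Psi over {gamma + s*e_i, gamma - s*e_i}
    return gamma

def stream_keys(G, h):
    E = 0
    as t increases, with dE/dt = G(t):
        while E has a unit eigenvector k with eigenvalue h:
            E = E - h * outer(k, k)
            emit(key = k, gate = 1 - exp(-h))
\end{verbatim}
}

\end{document}
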